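# Asynchronous Federated Learning with Biased Compression: Convergence Rates Below the Mean Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Hou and Wu proved that asynchronous federated learning with biased compression and error feedback (AsynFLC-EF) converges on smooth non-convex objectives, at a rate governed by the maximum delay and by data heterogeneity. We improve this theorem in two ways. For the unchanged algorithm, we replace the maximum delay by the root mean square of the clients' delays and show that the resulting heterogeneity term is tight. We then give an algorithm, AsynFLC-EX, with the same communication and gradient budget, for which heterogeneity costs only an additive logarithm. Its delay term is the root mean square of the *smaller* delay of two random clients. This never exceeds the mean delay and can be smaller by an unbounded factor. A lower bound for all randomized algorithms shows that, apart from the additive logarithm, the round complexity is optimal up to a constant for a bounded number of client speed classes. For every profile of delays and compression levels, it is optimal up to $O(\sqrt{\log n})$.

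## I. Introduction

Federated learning (FL) trains one model on data that stay with $n$ clients. Uploads are expensive, so clients compress them, often with a biased operator such as Top$_k$, and correct the bias by error feedback (EF). Clients also connect at different rates, so the server works asynchronously with stale information.

Yang, Hou and Wu [1] analyze these mechanisms together. For $T$ rounds, $K$ local steps and a $\gamma$-contraction with $\gamma\le 1/2$, their main result (Theorem 3 and its corollary) bounds the mean squared gradient norm of AsynFLC-EF by

$$
O\Big(\frac{\Delta+\sigma^2}{\sqrt{TKn}}+\frac{n\tau_{max}\sigma^2+Kn\tau_{max}^2\sigma_g^2}{\gamma^2T}\Big). \tag{1}
$$

It requires learning rates with $\eta\eta_gKL=O(\gamma/\tau_{max}^{3/2})$. One slow client therefore sets both the step size and the error, and its delay multiplies the heterogeneity $\sigma_g$.

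We determine how much of this cost comes from the analysis, how much from the algorithm, and how much is unavoidable. Each client has its own delay bound $\tau_i$ and compression coefficient $\gamma_i$. The contributions are as follows.

(1) For AsynFLC-EF with $\eta_g\ge\sqrt n$, the admissible step grows from $\gamma/\tau_{max}^{3/2}$ to $\gamma/\tau_{rms}$. In (1), the noise coefficient $\tau_{max}/\gamma^2$ becomes $\tau_{avg}/\gamma$, and $\tau_{max}^2$ becomes $\tau_{rms}^2$. The last replacement is tight.

(2) AsynFLC-EX needs no bound on heterogeneity. Its delay term is $\tau_{pair}=(n^{-2}\sum_{i,j}\min\{\tau_i,\tau_j\}^2)^{1/2}\le\tau_{avg}$. The main new step is to extrapolate stale gradients so that clients with different delays make nearly orthogonal errors.

(3) We prove a lower bound for every profile $(\tau_i,\gamma_i)$. It assumes no linear-span or zero-respecting structure.

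## II. Related Work

We quote complexities for reaching $\mathbb E\|\nabla f\|^2\le\epsilon$ as multiples of $L\Delta/\epsilon$, and write $B=\sigma^2/(nK\epsilon)$.

### A. Convergence Analysis of Asynchronous FL

The analysis of FedBuff [2] depends on the maximum delay. Koloskova et al. [3] obtain average-delay bounds, which for heterogeneous data need bounded gradients. MIFA [4] stores each client's last update to remove participation bias.

Malenia SGD [5] and Ringleader ASGD [6] allow arbitrary heterogeneity in a model with computation delays. Their deterministic term is set by the slowest worker. The matching lower bound in [5] assumes smoothness only of the global objective. As in [1], we assume that each local objective is smooth, which limits the influence of one client.

### B. Gradient Compression and Analysis

For synchronous training with contractions, NEOLITHIC [7], [8] attains $\tilde O(1/\gamma+B)$. The lower bound accompanying it permits dependent compressors and covers zero-respecting methods, so it does not conflict with our rates.

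Independent unbiased compressors allow a gain of $\sqrt n$ in the compression term, as in MARINA [9] and DASHA [10]. Shadowheart SGD [11] treats unequal worker speeds with homogeneous data. For heterogeneous data and bounded variance, the closest result we know is M4 [12], whose guarantee uses a common bound on worker speeds. Our use of a shared random rotation to remove bias follows DRIVE [13].

### C. EF and Analysis

EF originates in [14]. Our first proof uses the virtual iterates of [15], and in the synchronous case it recovers the rate of Stich [16]. Local steps with EF are studied in [17], [18]. The encoder of AsynFLC-EX combines compressed differences [19], momentum [20] and damped feedback [21].

Predicting delayed gradients is familiar from optimistic online learning [22]. Almost orthogonality across scales is a classical principle of harmonic analysis [23]. The lower bound builds on the chains and bounded embeddings of [24], the noisy chains of [25], and the alternation between clients in [7]. Spreading one link over many components is known from finite-sum lower bounds [26].

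## III. Asynchronous FL Framework

The problem is
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),
$$
where $n\ge2$ and $f(x_0)-\inf f\le\Delta$.

**Definition 1** (Biased Compressor). Client $i$ has an operator $\mathcal C_i$ with $\mathbb E\|v-\mathcal C_i(v)\|^2\le(1-\gamma_i)\|v\|^2$ for all $v$, where $\gamma_i\in(0,1]$. If it is random, each call uses fresh independent randomness.

**Definition 2** (Flexible Participation). Round $t$ runs from time $t$ to time $t+1$. In each round every client evaluates up to $K$ stochastic gradients. At each time in a set $\mathcal I^{(i)}$ of positive integers, client $i$ calls $\mathcal C_i$ once and uploads the result. The server then updates, and the client downloads one uncompressed vector. Every $\tau_i$ consecutive positive integers contain an element of $\mathcal I^{(i)}$.

The schedule is otherwise arbitrary. Random schedules independent of the samples and compressors are covered by conditioning. Time $0$ counts as a download of $x_0$.

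### A. AsynFLC-EF

This is Algorithm 1 of [1]. In every round, each client takes $K$ SGD steps of size $\eta$ on its local model. When client $i$ participates, let $v_i$ be its error accumulator $e_i$ (initially zero) plus its displacement since its last download. It uploads $\mathcal C_i(v_i)$ and stores the remainder $v_i-\mathcal C_i(v_i)$ in $e_i$. The server adds $\eta_g/n$ times the sum of the uploads to its model, and the participants restart from the new model.

### B. AsynFLC-EX

We first make the uploads unbiased without enlarging them.

**Lemma 1.** With shared randomness, one upload through $\mathcal C_i$ gives the client and the server a vector $Q_i(v)$ with $\mathbb EQ_i(v)=v$ and $\mathbb E\|Q_i(v)\|^2\le4\|v\|^2/\gamma_i$.

Put $\rho_i=\tau_i/\gamma_i$. The algorithm takes a step size $h$, integers $b_i\ge\tau_i$ and an integer $S$, and runs for $T=4S$ rounds. Define
$$
\omega_i=\frac{8\rho_i}{b_i},\qquad \beta_i=\frac1{2\sqrt{1+\omega_i}},\qquad \theta_i=5+\frac{b_i-1}{2b_i}.
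$$

**Algorithm 1 (AsynFLC-EX).**

*Start-up.* For $S$ rounds, client $i$ averages $KS$ stochastic gradients at $x_0$ into $\tilde g^i$. In the next $S$ rounds it makes $\lfloor S/\tau_i\rfloor$ uploads, performing $m\leftarrow m+\mathcal C_i(\tilde g^i-m)$ from $m=0$. Set $m_0^i=r_0^i=m$ and reset the clock to $0$.

*Client $i$.* Its block $q\ge0$ consists of rounds $qb_i,\dots,(q+1)b_i-1$, including the communication at their ends. The following steps are pipelined over $q$.

1. During block $q+1$, download $x_s$, where the server draws $s$ uniformly from block $q$.
2. During block $q+2$, average $Kb_i$ stochastic gradients at $x_s$ into $G_q^i$.
3. During block $q+3$, send $\lfloor b_i/\tau_i\rfloor$ independent copies of $Q_i(v_q^i)$, where $v_q^i=G_q^i-m_q^i+\beta_i(m_q^i-r_q^i)$. Call their average $\hat v_q^i$.
4. Both sides set $\hat G_q^i=r_q^i+\hat v_q^i$ and $r_{q+1}^i=r_q^i+\beta_i\hat v_q^i$. The client sets $m_{q+1}^i=m_q^i+\beta_i(G_q^i-m_q^i)$.

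*Server.* Write $\hat a_s^i=\hat G_q^i$ for $s$ in block $q$. Keep $x_t=x_0$ for $t\le S$. For $S\le t<2S$, set $x_{t+1}=x_t-hg_t$, where
$$
g_t=\frac1n\sum_{i=1}^n\frac1{b_i}\sum_{l=0}^{b_i-1}\Big[\theta_i\,\hat a^i_{t-4b_i-l}+(1-\theta_i)\,\hat a^i_{t-5b_i-l}\Big]. \tag{2}
$$
Output $\hat x$ uniformly from $x_S,\dots,x_{2S-1}$.

The vector $\hat G^i_q$ arrives by time $(q+4)b_i$, so (2) uses only available information.

## IV. Convergence Analysis

### A. Assumptions and Definitions

We use the assumptions of [1].

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded Variance). Samples are drawn independently. For all $i$ and $x$:

- (i) $\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x)$;
- (ii) $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$;
- (iii) $\frac1n\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\sigma_g^2$.

**Definition 3** (Delay Statistics). For a nonnegative vector $b$, let $b_{(1)}\ge\dots\ge b_{(n)}$ be its sorted entries. Let $b_{avg}$, $b_{rms}$ and $b_{max}$ be their mean, root mean square and maximum. Put
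$$
b_{pair}^2=\frac1{n^2}\sum_{i,j}\min\{b_i,b_j\}^2=\frac1{n^2}\sum_{k=1}^n(2k-1)b_{(k)}^2,
\qquad
\rho_*=\Big(\frac1n\sum_{k=1}^n\sqrt{k\rho_{(k)}/n}\Big)^2 .
$$

Since $\min\{b_i,b_j\}^2\le b_ib_j$, we have $b_{pair}\le b_{avg}$. By Jensen's inequality, $\rho_*\le\rho_{avg}$. Below, $c$ and $C$ denote sufficiently small and large absolute constants, and $\lesssim$ hides an absolute constant.

### B. Convergence Analysis of AsynFLC-EF

The proofs are in Appendix A.

**Theorem 1** (Convergence of AsynFLC-EF). Under Assumptions 1 and 2, if $\eta KL(\eta_g\rho_{rms}+\tau_{max})\le c$, then
$$
\begin{aligned}
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim{}&\frac{\Delta}{\eta\eta_gKT}+\frac{\eta\eta_gL\sigma^2}{n}+\eta^2KL^2(\eta_g^2\rho_{avg}+\tau_{avg})\sigma^2\\
&+\eta^2K^2L^2(\eta_g^2\rho_{rms}^2+\tau_{max}^2)\sigma_g^2 .
\end{aligned}
$$

Because $\tau_{max}\le\sqrt n\,\rho_{rms}$, the $\tau$ terms are absorbed when $\eta_g\ge\sqrt n$. The learning rates of [1] have this property.

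**Corollary 1.** For $\eta=1/(K\sqrt T)$, $\eta_g=\sqrt{Kn}$ and $T\ge CnKL^2\rho_{rms}^2$, the bound is
$$
O\Big(\frac{\Delta+L\sigma^2}{\sqrt{TKn}}+\frac{nL^2(\rho_{avg}\sigma^2+K\rho_{rms}^2\sigma_g^2)}{T}\Big).
$$

No analysis can improve the heterogeneity term.

**Proposition 1.** Let all $\tau_i\ge2$, $\eta_g\ge\sqrt n$, $\eta\eta_gKL\rho_{max}\le c$ and $T\ge C\rho_{max}$. There are scalar quadratics with $\sigma=0$, deterministic compressors and a schedule, satisfying the assumptions with this profile, for which
$$
\frac1T\sum_{t<T}|\nabla f(x_t)|^2\gtrsim(\eta\eta_gKL\rho_{rms}\sigma_g)^2 .
$$

### C. Convergence Analysis of AsynFLC-EX

The proofs are in Appendix B. Let $G_0^2=\frac1n\sum_i\|\nabla f_i(x_0)\|^2$ and $\gamma_{min}=\min_i\gamma_i$.

**Theorem 2** (Convergence of AsynFLC-EX). Let Assumptions 1 and 2(i)–(ii) hold. Take $S\ge\max\{6b_{max},\rho_{max}\}$ and $h=c/[L(b_{pair}+\rho_{rms}/\sqrt n)]$. Then
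$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta}{S}\Big(b_{pair}+\frac{\rho_{rms}}{\sqrt n}\Big)
+\frac{\sigma^2}{n^2K}\sum_i\Big(\frac1{b_i}+\frac{\rho_i}{b_i^2}\Big)
+\frac{G_0^2\,e^{-S/\rho_{max}}}{n\sqrt{\gamma_{min}}}. \tag{3}
$$

**Corollary 2.** For $\epsilon\le L\Delta$, suitable $b_i$ give $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ after
$$
T=O\Big(\frac{L\Delta}{\epsilon}\Lambda+\rho_{max}\log\Big(2+\frac{G_0^2}{n\sqrt{\gamma_{min}}\,\epsilon}\Big)\Big)
$$
rounds, where
$$
\Lambda=\tau_{pair}+\frac{\rho_{rms}}{\sqrt n}+\sqrt{\rho_*B}+B .
$$

**Comparisons with prior studies.** Table I uses a common $\gamma\le1/2$ and tuned step sizes, and omits start-up costs. Synchronous methods wait for the slowest client. M4 is given unbiased compressors with variance parameter $1/\gamma$ and uncompressed downloads.

**Table I.** Round complexity divided by $L\Delta/\epsilon$.

| Method | Biased compressor | Complexity |
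|---|---|---|
| AsynFLC-EF [1] | yes | $\frac{\tau_{max}^{3/2}}{\gamma}+\frac{\tau_{max}\sigma_g}{\gamma\sqrt\epsilon}+\frac{\sqrt{n\tau_{max}B}}{\gamma}+B$ |
| NEOLITHIC [7], [8] | yes | $\frac{\tau_{max}}{\gamma}+B$, up to logarithms |
| M4 [12] | no | $\tau_{max}+\frac{\tau_{max}}{\gamma\sqrt n}+(\frac{\tau_{max}}{\gamma})^{2/3}B^{1/3}+B$ |
| AsynFLC-EF (Theorem 1) | yes | $\frac{\tau_{rms}}{\gamma}+\frac{\tau_{rms}\sigma_g}{\gamma\sqrt\epsilon}+\sqrt{n\tau_{avg}B/\gamma}+B$ |
| AsynFLC-EX (Corollary 2) | yes | $\tau_{pair}+\frac{\tau_{rms}}{\gamma\sqrt n}+\sqrt{\rho_*B}+B$ |

Up to a constant, the last row is never larger than any other. For example, take $\sigma=0$, one client with delay $n$ and the rest with delay $1$. The last row is $\Theta(1/\gamma)$, against $n/\gamma$ for NEOLITHIC and $n+\sqrt n/\gamma$ for M4.

**The mean delay is not a barrier.** If $\tau_{(k)}=\lceil n/k\rceil$, then $\tau_{avg}=\Theta(\log n)$ and $\tau_{pair}=\Theta(\sqrt{\log n})$. With $\gamma=1$ and $\sigma=0$ we get $\Lambda=\Theta(\sqrt{\log n})$. The gain over the mean is thus present even without compression.

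### D. Lower Bound

The proofs are in Appendix C. With $k$ ranging over the powers of two in $[1,n]$, put
$$
\underline\Lambda=\max_k\frac{k\tau_{(k)}}{n}+\max_k\frac{\sqrt k\,\rho_{(k)}}{n}+\Big(B\sum_k\frac{k^3}{n^3}\rho_{(k)}\Big)^{1/2}+B .
$$

**Theorem 3** (Lower Bound). Fix any profile and let $\epsilon\le c\min\{L\Delta,\sigma_g^2\}/n$. Let client $i$ participate at the multiples of $\tau_i$, and let $\mathcal C_i(v)$ equal $v$ with probability $\gamma_i$ and $0$ otherwise. Suppose a randomized algorithm obeying Definition 2 returns, at the server, a point with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on all instances, in all dimensions, that satisfy Assumptions 1 and 2. Then $T\gtrsim\underline\Lambda L\Delta/\epsilon$.

**Corollary 3.** Always $\Lambda\lesssim\sqrt{\log n}\,\underline\Lambda$. If the $\tau_i$ and the $\rho_i$ each lie in a union of $J$ intervals of the form $[u,2u]$, then $\Lambda\lesssim\sqrt J\,\underline\Lambda$.

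For bounded $J$ and sufficiently small $\epsilon$, the minimax round complexity is therefore $\Theta(\Lambda L\Delta/\epsilon)$, however far apart the classes are. This includes the worst case over systems described only by $\tau_{max}$ and $\gamma$.

## V. Conclusion

The heterogeneity error of AsynFLC-EF is governed by the root mean square delay. Extrapolating block gradients reduces heterogeneity to a start-up cost and brings the delay term below the mean.

A gap of at most $O(\sqrt{\log n})$ remains for profiles spread over many scales. We have not shown that the $\rho_{avg}\sigma^2$ term of Theorem 1 is tight. AsynFLC-EX needs shared rotations, per-client server memory, known delay bounds and the compressor statistic $\mu$ of Appendix B. We report no experiments.

## Appendix A. Proofs for AsynFLC-EF

Notation introduced in an appendix is local to it.

### Proof of Theorem 1

Index local steps by $k=0,\dots,KT-1$. Let $g_k^i$ be the stochastic gradient at the local model $y_k^i$, and let $X_k=x_{\lfloor k/K\rfloor}$. Put $\alpha=\eta\eta_g$, $H_i=K\tau_i$ and $R_i=K\rho_i$. The step $s_i(k)$ of the last download satisfies $k-H_i<s_i(k)\le k$.

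Let $U_k^i$ be the accumulator plus $y_k^i-X_{s_i(k)}$. A local step subtracts $\eta g_k^i$ from it, and an upload replaces it by its compression residual. The sequence $z_0=x_0$, $z_{k+1}=z_k-\frac\alpha n\sum_ig_k^i$ therefore satisfies
$$
z_k=X_k+\frac{\eta_g}{n}\sum_jU_k^j. \tag{4}
$$

For arrays indexed by $(i,k)$, use the norm $[w]^2=\frac1{nKT}\sum_{i,k}\mathbb E\|w_k^i\|^2$. Define
$$
\mathcal A=[\nabla f_i(y_k^i)],\qquad \mathcal G=[\nabla f(z_k)],\qquad \mathcal D=[y_k^i-z_k].
$$
Also put $A_l^j=\mathbb E\|\nabla f_j(y_l^j)\|^2$ and $\mathcal A_j^2=\frac1{KT}\sum_lA_l^j$. All are finite by induction.

*Unsent updates.* By Young's inequality,
$$
\mathbb E\|U_l^j-\eta g_l^j\|^2\le\Big(1+\frac1{2R_j}\Big)\mathbb E\|U_l^j\|^2+\eta^2(3R_jA_l^j+\sigma^2).
$$
There are at least $\lfloor(k-l)/H_j\rfloor$ uploads in $(l,k]$. Together they contract by at most $e^{1-(k-l)/R_j}$. Hence
$$
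\mathbb E\|U_k^j\|^2\lesssim\eta^2\sum_{l<k}e^{-(k-l)/(2R_j)}(R_jA_l^j+\sigma^2). \tag{5}
$$
For fixed $i,j,l$, we have $\sum_{k:s_i(k)>l}e^{-(s_i(k)-l)/(2R_j)}\le H_i+2R_j$. Thus
$$
[U^j_{s_i(k)}]^2\lesssim\eta^2(H_{avg}+R_j)(R_j\mathcal A_j^2+\sigma^2),
$$
and the same bound holds for $[U_k^j]^2$. Apply the triangle and Cauchy–Schwarz inequalities over $j$ in (4):
$$
[X_{s_i(k)}-z_{s_i(k)}]+[X_k-z_k]\lesssim\alpha\big(R_{rms}\mathcal A+\sqrt{R_{avg}}\,\sigma\big). \tag{6}
$$

*Drift.* Each of the next two differences is a sum over fewer than $H_i$ steps. Splitting it into conditional means and martingale differences gives
$$
[z_{s_i(k)}-z_k]\le\alpha\big(H_{rms}\mathcal A+\sqrt{H_{avg}}\,\sigma\big),\qquad
[y_k^i-X_{s_i(k)}]\le\eta\big(H_{max}\mathcal A+\sqrt{H_{avg}}\,\sigma\big).
$$
Set $\lambda=\alpha R_{rms}+\eta H_{max}$ and $\nu=\alpha\sqrt{R_{avg}}+\eta\sqrt{H_{avg}}$. Then $\mathcal D\lesssim\lambda\mathcal A+\nu\sigma$. Also $\mathcal A\le\mathcal G+\sigma_g+L\mathcal D$. Since $L\lambda\le c$, we can absorb $\mathcal D$ and obtain
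$$
\mathcal D+[X_k-z_k]\lesssim\lambda(\mathcal G+\sigma_g)+\nu\sigma. \tag{7}
$$

*Descent.* Smoothness and $\alpha L\le1$ give
$$
\mathbb Ef(z_{k+1})\le\mathbb Ef(z_k)-\frac\alpha2\mathbb E\|\nabla f(z_k)\|^2+\frac{\alpha L^2}{2n}\sum_i\mathbb E\|y_k^i-z_k\|^2+\frac{\alpha^2L\sigma^2}{2n}.
$$
Summing yields $\mathcal G^2\le2\Delta/(\alpha KT)+\alpha L\sigma^2/n+L^2\mathcal D^2$. Insert (7) and absorb the term $CL^2\lambda^2\mathcal G^2$. The theorem follows from $[\nabla f(X_k)]\le\mathcal G+L[X_k-z_k]$. ∎

### Proof of Proposition 1

Let $A$ consist of the $\lfloor n/2\rfloor$ clients with the largest $\rho_i$. Set $\zeta_i=\sigma_g\rho_i/(2\rho_{rms})$ on $A$. Give the other clients the common value that makes $\sum_i\zeta_i=0$. Then $\frac1n\sum_i\zeta_i^2\le\sigma_g^2$.

Take $f_i(x)=Lx^2/2+\zeta_ix$, $x_0=0$ and $\mathcal C_i(v)=\gamma_iv$. Divide time into epochs of $2P$ rounds, where $P=\lceil C\rho_{max}\rceil$. Everyone participates in every round, except that in the second half of each epoch a client $i\in A$ participates every $\tau_i$ rounds.

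The server iterate is linear in the gradient inputs $\zeta_i+Ly_k^i$. Write $x=x^\circ+x'$ for the responses to the two parts. With $h=\alpha K$,
$$
x_t^\circ=\frac hn\sum_i\zeta_iw_t^i,\qquad w_0^i=0,\qquad w_{t+1}^i=\big(1-\gamma_i\mathbf 1\{t+1\in\mathcal I^{(i)}\}\big)(w_t^i+1).
$$

We have $0\le w_t^i\le\rho_i$. Under participation with period $p$, the periodic orbit of this recursion has mean $p(1-\gamma_i)/\gamma_i+(p-1)/2$. Deviations from it shrink by $1-\gamma_i$ per upload. The average over a half epoch is therefore within $O(\rho_i^2/P)$ of this mean.

The means for $p=\tau_i$ and $p=1$ differ by $(\tau_i-1)(1/\gamma_i-1/2)\ge\rho_i/4$. So the two half-epoch averages of $x^\circ$ differ by at least
$$
h\sigma_g\rho_{rms}\big(1/24-O(\rho_{max}/P)\big)\gtrsim h\sigma_g\rho_{rms}.
$$
For $T\ge2P$, the root mean square of $x^\circ_{t+P}-x^\circ_t$ over $t<T-P$ is thus $\gtrsim h\sigma_g\rho_{rms}$.

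The previous proof with $\Delta=\sigma=0$ gives $[y]\le\mathcal G/L+\mathcal D\lesssim h\rho_{rms}\sigma_g$. Applying (4) and (5) to the inputs $Ly_k^i$ bounds the root mean square of $x'_{t+P}-x'_t$ by $ChLP[y]$. This is at most half of the preceding lower bound when $hL\rho_{max}\le c$. Hence $x_t$ has root mean square $\gtrsim h\sigma_g\rho_{rms}$, and $\nabla f(x_t)=Lx_t$. ∎

## Appendix B. Proofs for AsynFLC-EX

### Proof of Lemma 1

Drop the index $i$. Definition 1 forces $\mathcal C(0)=0$, so assume $v\ne0$. Let $U$ be a shared Haar-distributed orthogonal matrix, and put
$$
\mu=\frac{\mathbb E\langle\mathcal C(Uv),Uv\rangle}{\|v\|^2},\qquad \mu_2=\frac{\mathbb E\|\mathcal C(Uv)\|^2}{\|v\|^2}.
$$
These depend only on $\mathcal C$ and $\|v\|$. Contraction gives $2\mu\ge\gamma+\mu_2$. The vector $\mathbb E\,U^\top\mathcal C(Uv)$ is fixed by every orthogonal map fixing $v$, so it equals $\mu v$.

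With probability $\gamma/(2\mu)$, independently of $U$, the client uploads $\mathcal C(Uv)$. Otherwise it uploads $\mathcal C(0)$. Let $Q(v)$ be $(2/\gamma)U^\top$ times the upload. Its mean is $v$, and its second moment is $2\mu_2\|v\|^2/(\gamma\mu)\le4\|v\|^2/\gamma$. ∎

### Almost orthogonality of the delay errors

For sequences $a:\mathbb Z\to\mathbb R^d$, write $\|a\|_2^2=\sum_t\|a_t\|^2$ and $(Da)_t=a_t-a_{t-1}$. Let $\Pi_i$ replace each entry by its average over its block of length $b_i$. Define
$$
(Z_ia)_t=a_{t-b_i},\qquad (M_ia)_t=\frac1{b_i}\sum_{l=0}^{b_i-1}a_{t-l},\qquad P_i=\big(\theta_iZ_i^4+(1-\theta_i)Z_i^5\big)M_i .
$$
Then (2) reads $g=\frac1n\sum_iP_i\hat a^i$. The operator $P_i$ is a convolution with weights $p_s$ on $4b_i\le s<6b_i$. The choice of $\theta_i$ gives
$$
\sum_sp_s=1,\qquad\sum_ssp_s=0,\qquad\sum_s|p_s|\le10 .
$$

**Lemma 2.** Suppose each $Da^i$ is finitely supported with $\|Da^i\|_2\le\nu$. Put $E^i=a^i-P_i\Pi_ia^i$. Then $\|\frac1n\sum_iE^i\|_2^2\le2090\,b_{pair}^2\nu^2$.

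*Proof.* Drop the index for now. Cauchy–Schwarz within each block gives
$$
\|(1-\Pi)a\|_2\le b\|Da\|_2. \tag{8}
$$
Since $DM=MD=(1-Z)/b$ and $Z$ commutes with $\Pi$, we have $DM\Pi a=\Pi MDa$. Therefore $\|DE\|_2\le11\nu$.

Next we write $E$ as a difference. The identity
$$
z^s=1-s(1-z)+(1-z)^2\sum_{l=0}^{s-2}(s-1-l)z^l
$$
and the two moment conditions show that $1-P=D^2R$. Here $R$ is a finite convolution whose absolute weights sum to at most $\sum_s|p_s|\binom s2\le180b^2$.

The partial sums $Y'$ of $(1-\Pi)a$ vanish at the end of each block. Hence $\|Y'\|_2\le b\|(1-\Pi)a\|_2\le b^2\nu$. It follows that
$$
E=(1-P)a+P(1-\Pi)a=DY,\qquad Y=RDa+PY',\qquad\|Y\|_2\le190b^2\nu .
$$
Both $E$ and $Y$ are finitely supported. If $b_i\le b_j$, summation by parts gives
$$
|\langle E^i,E^j\rangle|\le\|Y^i\|_2\|DE^j\|_2\le2090\,b_i^2\nu^2 .
$$
Sum over all pairs. ∎

### Proof of Theorem 2

Extend $x_t$ by $x_0$ for $t<0$ and by $x_{2S}$ for $t>2S$. Let $a_t^i=\nabla f_i(x_t)$, with block averages $\bar a_q^i$, and let $V=\mathbb E\|Dx\|_2^2$. On every sample path, $\|Da^i\|_2\le L\|Dx\|_2$.

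*Innovations.* Consider the pairs $(i,q)$ with $q\ge0$ and $(q+1)b_i\le2S$. The last few are never used by the server, but we define them by the same recursion. Put
$$
\varepsilon_q^i=G_q^i-\bar a_q^i,\qquad N_q^i=\hat v_q^i-v_q^i .
$$
Order the pairs by $(q+1)b_i$, breaking ties by $i$. For each pair, reveal first its random time and samples, then its encoding randomness.

By (2), the iterates in a block depend only on earlier pairs. Thus all the $\varepsilon_q^i$ and $N_q^i$ form one martingale difference sequence. They are square integrable by induction, so they are mutually orthogonal.

*One client.* Drop $i$, and write $|u|^2=\sum_q\mathbb E\|u_q\|^2$. Put $e_q=m_q-r_q$, $d_q=G_q-m_q$ and $\zeta_q=\hat G_q-\bar a_q$. The updates give $e_0=0$ and
$$
e_{q+1}=(1-\beta^2)e_q-\beta N_q,\qquad \zeta_q=\varepsilon_q+N_q-(1-\beta)e_q. \tag{9}
$$
By orthogonality, $|e|^2\le\beta^2|N|^2/(1-(1-\beta^2)^2)\le|N|^2$.

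Lemma 1 and $\lfloor b/\tau\rfloor\ge b/(2\tau)$ give $|N|\le\sqrt\omega\,(|d|+\beta|e|)$. Since $\beta\sqrt\omega\le1/2$,
$$
|N|\le2\sqrt\omega\,|d|,\qquad|\zeta|\le|\varepsilon|+4\sqrt\omega\,|d|. \tag{10}
$$

Let $u_q=\bar a_q-m_q$. Then $d_q=u_q+\varepsilon_q$ and
$$
u_{q+1}=(1-\beta)u_q+(\bar a_{q+1}-\bar a_q)-\beta\varepsilon_q .
$$
The identity $(1-Z)\Pi a=b\,\Pi MDa$ gives $\sum_q\mathbb E\|\bar a_{q+1}-\bar a_q\|^2\le bL^2V$. Young's convolution inequality now yields
$$
|d|\le\beta^{-1/2}(\mathbb E\|u_0\|^2)^{1/2}+\beta^{-1}L\sqrt{bV}+2|\varepsilon|. \tag{11}
$$
The variance of $\varepsilon_q$ comes from the random time and from the minibatch. By (8),
$$
b|\varepsilon|^2\le b^2L^2V+\frac{2S\sigma^2}{Kb}. \tag{12}
$$
Since $\bar a_0=\nabla f_i(x_0)$, the start-up phase gives
$$
\mathbb E\|u_0\|^2\lesssim\frac{\sigma^2}{KS}+e^{-S/\rho}\|\nabla f_i(x_0)\|^2. \tag{13}
$$

Combine (10)–(13), using $b\omega=8\rho$, $\rho\le S$ and $\beta^{-1}\le6\min\{\gamma^{-1/2},S/b\}$:
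$$
b|\zeta|^2\lesssim(b^2+\rho^2)L^2V+\frac{S\sigma^2}{K}\Big(\frac1b+\frac\rho{b^2}\Big)+\frac{S}{\sqrt\gamma}e^{-S/\rho}\|\nabla f_i(x_0)\|^2. \tag{14}
$$

*Aggregation.* Let $\tilde\zeta^i$ equal $\zeta_q^i$ on each considered block $q$, and zero elsewhere. For $S\le t<2S$,
$$
g_t-\nabla f(x_t)=-\frac1n\sum_iE_t^i+\frac1n\sum_i(P_i\tilde\zeta^i)_t .
$$
Lemma 2 bounds the first sum on each sample path. By (9), each $(P_i\tilde\zeta^i)_t$ is a deterministic linear combination of client $i$'s innovations. These terms are therefore orthogonal across clients, and $\mathbb E\|P_i\tilde\zeta^i\|_2^2\le100b_i|\zeta^i|^2$.

Let $\mathcal E$ be the sum of the last two terms of (3). Since $n^{-2}\sum_ib_i^2\le b_{pair}^2$, (14) gives
$$
\sum_{t=S}^{2S-1}\mathbb E\|g_t-\nabla f(x_t)\|^2\lesssim\Big(b_{pair}^2+\frac{\rho_{rms}^2}{n}\Big)L^2V+S\mathcal E. \tag{15}
$$

*Descent.* For $hL\le1/2$, smoothness gives
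$$
f(x_{t+1})\le f(x_t)-\frac h2\|\nabla f(x_t)\|^2-\frac1{4h}\|x_{t+1}-x_t\|^2+\frac h2\|g_t-\nabla f(x_t)\|^2 .
$$
Sum over $t$ and apply (15). By the choice of $h$, the total coefficient of $V$ is nonpositive. Hence $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta/(hS)+C\mathcal E$. ∎

### Proof of Corollary 2

If $\sigma=0$, take $b_i=\tau_i$. Otherwise number the clients so that $\rho_i=\rho_{(i)}$, put $B'=CB$, and take
$$
w_i^2=B'\sqrt{\rho_*\,n\rho_i/i},\qquad b_i=\big\lceil\max\{\tau_i,\;B',\;\min\{w_i,\rho_i\}\}\big\rceil .
$$
Then $\rho_i/b_i^2\le\rho_i/w_i^2+1/B'$ and $\frac1n\sum_i\rho_i/w_i^2=1/B'$. The second term of (3) is therefore at most $3\epsilon/C$.

The $w_i$ are decreasing, so $w_{pair}^2\le2B'\rho_*$. The formula
$$
b_{pair}^2=\int_0^\infty2u\,\big(\#\{i:b_i>u\}/n\big)^2\,du
$$
and a union bound inside the integral give $b_{pair}\lesssim\tau_{pair}+B'+w_{pair}$. Finally, $b_{max}\le2(B'+\rho_{max})$. An $S$ of the stated order thus meets the conditions of Theorem 2 and makes the error at most $\epsilon$. ∎

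## Appendix C. Proofs for the Lower Bound

Use the schedule and compressors of Theorem 3, with $x_0=0$.

**Lemma 3.** Let $A$ be a set of $k\le n/2$ clients. Put $\tau_A=\min_A\tau_i$, $\rho_A=\min_A\rho_i$ and $B_A=kB/n$. Suppose $\epsilon\le cL\Delta/n$ and
$$
T\le c\,\frac{L\Delta}{\epsilon}\max\Big\{\frac kn\tau_A,\ \frac knB_A,\ \frac kn\sqrt{\rho_AB_A},\ \frac{\sqrt k}{n}\rho_A\Big\}. \tag{16}
$$
Then there is a random instance on which every algorithm has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon$, even if messages may have any length. It satisfies Assumptions 1 and 2 with $Cn\epsilon$ in place of $\sigma_g^2$, and only clients in $A$ have gradient noise.

*Proof.* Take $r=1$ for the first three terms of (16) and $r=k$ for the fourth. Choose a second team of $k$ clients disjoint from $A$. There will be $N$ stages. Team $A$ owns the odd stages and the second team owns the even ones. If $r=k$, label each team bijectively by $a(i)\in[r]$. If $r=1$, put $a(i)=1$.

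**Step 1: the chain.** Fix smooth nondecreasing functions $\psi$ and $\phi$ with bounded derivatives. Require $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. Require $\phi(u)=u$ on $[-1,1]$ and $|\phi|\le2$. Put $\ell(u)=\sqrt r\,\phi(u/\sqrt r)$.

For $y\in\mathbb R^{N\times r}$, define $\Gamma_0=1$ and
$$
\Psi_m=\frac1r\sum_a\psi(y_{m,a}),\qquad\Gamma_m=\psi(\Psi_m),\qquad\Theta_m=1-\psi\Big(\sum_{l\ge m}\Psi_l\Big),
$$
$$
H=-\sum_{m=1}^N\Gamma_{m-1}\frac1r\sum_a\big(2+\phi(y_{m,a})\big),\qquad
W_i=-\sum_{m\text{ owned by }i}\Gamma_{m-1}\Theta_m\,\ell(y_{m,a(i)}).
$$
Set $W_i=0$ outside the teams, and $\bar W=\frac1k\sum_iW_i$.

Each summand of $H$ involves two adjacent stages. It has gradient $O(r^{-1/2})$ and Hessian $O(1/r)$ in operator norm. Hence
$$
-4N\le H\le0,\qquad\|\nabla H\|\lesssim\sqrt N,\qquad\|\nabla^2H\|\lesssim1/r .
$$

A summand of $W_i$ vanishes with its derivatives unless $\sum_{l\ge m}\Psi_l<1/2$ and either $m=1$ or $\Psi_{m-1}>1/4$. At most two indices $m$ satisfy both conditions, because two later ones would contribute more than $1/2$ to the first one's sum.

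As $\psi\ge0$, we have $\psi'^2\le2\|\psi''\|_\infty\psi$. For the two active indices, this gives $\|\nabla\Theta_m\|\lesssim r^{-1/2}$ and $\|\nabla^2\Theta_m\|\lesssim1/r$. The same bounds hold for $\Gamma_{m-1}$. The product rule then gives
$$
\|\nabla W_i\|\lesssim1,\qquad\|\nabla^2W_i\|\lesssim r^{-1/2}. \tag{17}
$$

**Step 2: embedding and scaling.** Split $\mathbb R^{NrD}$ into $Nr$ groups of $D$ coordinates. In group $(m,a)$ choose a secret position $\pi_{m,a}$ uniformly and independently. Let $\chi$ be a smooth function into $[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With $R=Cr\sqrt N$, put
$$
u=x/s,\qquad y_{m,a}=\chi(\|u\|^2/R^2)\,u_{m,a,\pi_{m,a}} .
$$
The map $u\mapsto y$ has first derivative $O(1)$ and second derivative $O(1/R)$. Define
$$
F_i(x;\xi)=M\Big[H(y)-\bar W(y)+\frac nk\frac{\xi}{p_i}W_i(y)+\frac{\|u\|^2}{2r}\Big],\qquad\xi\sim\mathrm{Bernoulli}(p_i),
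$$
with $p_i=p$ on $A$ and $p_i=1$ elsewhere. Then $f=M[H+\|u\|^2/(2r)]$.

Each $f_i$ is $C_1nM/(k\sqrt r\,s^2)$-smooth for an absolute constant $C_1$. Choose $M$ and $s$ so that this equals $L$ and $M/s=\sqrt{32r\epsilon}$. Then $M=32C_1n\sqrt r\,\epsilon/(kL)$. Take
$$
N=\Big\lfloor\frac{\Delta}{4M}\Big\rfloor\gtrsim\frac{k}{n\sqrt r}\frac{L\Delta}{\epsilon}. \tag{18}
$$
The initial gap is at most $4NM\le\Delta$. By (17), the heterogeneity is at most $C(n/k)r\epsilon\le Cn\epsilon$.

For the fourth term of (16), take $p=1$. For the others, the variance is at most $C_2(n/k)^2\epsilon(1/p-1)$, and we choose $p$ to make this equal to $\sigma^2$. When $\sigma>0$, this gives $kpK\le C_2/B_A$.

**Step 3: the gradient is large until the chain ends.** We claim that $\Gamma_N<1$ implies $\|\nabla f\|^2\ge4\epsilon$.

If $\|u\|>R$, the $u$-gradient of $f/M$ has norm at least $R/r-O(\sqrt N)\ge1$, which suffices.

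Otherwise, let $m$ be the first index with $\Gamma_m<1$. Then $\Gamma_{m-1}=1$ and $\Psi_m<1/2$, so at least $r/2$ coordinates have $y_{m,a}<1/2$. By monotonicity of $\psi$, the partial derivative of $f/M$ in each of these coordinates is at most
$$
\big(-\phi'(y_{m,a})+y_{m,a}\big)/r\le-1/(2r).
$$
Thus $\|\nabla f\|^2\ge M^2/(8rs^2)=4\epsilon$.

**Step 4: what each party can know.** Give each client and the server a set $\mathcal S\subseteq[N]\times[r]$, initially empty. It will always consist of the full stages $1,\dots,j$ and at most $r/4$ pairs of stage $j+1$. Call $j$ its level. The sets change by three rules.

- A query of client $i$ with $\xi=1$ adds $(j+1,a(i))$ if $i$ owns stage $j+1$.
- A download or an unerased upload adds the sender's set to the receiver's.
- A set with more than $r/4$ pairs of a stage receives the whole stage.

We may assume that all permitted queries are made. The sets then depend only on the sample coins and erasure coins.

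Call a point *tame* for a party if $|y_{m,a}|<1/4$ for all $(m,a)\notin\mathcal S$. On this open set, every $\Gamma_m$ and $\Theta_m$ depends only on coordinates in $\mathcal S$. Moreover $\Gamma_m=0$ for $m>j$, and $\Theta_{j+1}=1$ if $j<N$. The stage $j+1$ summand of $H-\bar W$ is then
$$
-\Gamma_j\frac1r\sum_a\big(2+\phi(y_{j+1,a})-\ell(y_{j+1,a})\big).
$$
Since $\phi=\ell$ on $[-1,1]$, it also depends only on coordinates in $\mathcal S$. The only other coordinate that can enter $F_i(\cdot;\xi)$ is the one added by the first rule.

Consider an ideal run in which each query is answered with $y_{m,a}$ replaced by zero outside the client's updated set. Fix the coins and the algorithm's randomness. By induction, each party's view in this run is a function of the secrets in its set. The remaining secrets are therefore uniform and independent of its next query or output.

The vector $\chi(\|u\|^2/R^2)u$ has at most $32R^2$ entries of size at least $1/4$. So the probability that some query or the output is not tame is at most $32R^2Nr(nKT+1)/D$. Choose $D$ to make this at most $1/4$. Outside this event, the real and ideal runs coincide.

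**Step 5: the time per stage.** Let $t_m$ be the first time the server's level is at least $m$, with $t_0=0$. Fix an odd $m$ and $w>0$, and condition on the coins up to $t_{m-1}$.

Members of $A$ cannot create pairs of stage $m-1$. They therefore reach level $m-1$ only through a download at time $t_{m-1}$ or later. Call $i\in A$ *quick* if, after its first such download and by time $t_{m-1}+w$, it draws $\xi=1$ at least once and has an unerased upload. It has at most $Kw$ samples and $\lfloor w/\tau_i\rfloor$ uploads in that interval.

Before $t_m$, each stage-$m$ pair at the server was created by a query of the client that first uploaded it. Completing the stage, at the server or at an uploading client, takes more than $r/4$ pairs created by queries. Thus $t_m\le t_{m-1}+w$ requires more than $r/4$ quick clients. By Markov's inequality, its conditional probability is at most
$$
\frac{4k}{r}\min\{1,pKw\}\,\min\{1,w/\rho_A\}\,\mathbf 1\{w\ge\tau_A\}.
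$$
This is at most $1/8$ for $w=c\max\{\tau_A,B_A,\sqrt{\rho_AB_A}\}$ in the first construction, and for $w=c\rho_A$ in the second.

By Markov's inequality again, with probability at least $3/4$ more than half of the odd stages take longer than $w$. Then $t_N>Nw/4$, which is at least $T$ by (16) and (18). Hence, with probability at least $1/2$, the output is tame and the server's level is below $N$. In that event $\Gamma_N=0$, and Step 3 applies. ∎

### Proof of Theorem 3

For a power of two $k\le n$, the ranks in $(k/2,k]$ contain $\lceil k/2\rceil\le n/2$ clients. Apply Lemma 3 to these sets, ranked first by $\tau_i$ and then by $\rho_i$. This gives the first two terms of $\underline\Lambda$. Any set of $\lfloor n/2\rfloor$ clients gives the term $B$.

For the third term, let $A_k$ be the clients with $\rho$-ranks in $(k/2,k]$. Put $\kappa_k^2=(k/n)^3\rho_{(k)}$ and $\vartheta_k=\kappa_k^2/\sum_l\kappa_l^2$. Apply Lemma 3 to $A_k$ with $(\vartheta_k\Delta,\vartheta_k\epsilon)$ in place of $(\Delta,\epsilon)$. For every $k$, its third term covers all
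$$
T\le c\,\frac{L\Delta}{\epsilon}\kappa_k\sqrt{B/\vartheta_k}=c\,\frac{L\Delta}{\epsilon}\Big(B\sum_l\kappa_l^2\Big)^{1/2}.
$$

Draw these instances independently and add them on orthogonal coordinate blocks. Each local function of the sum is $L$-smooth, the gap is at most $\Delta$, and the heterogeneity is at most $Cn\epsilon\le\sigma_g^2$. The $A_k$ are disjoint, so each client is noisy in at most one block.

An algorithm for the sum yields one for any single block, by simulating the other blocks with shared randomness. Therefore $\mathbb E\|\nabla f(\hat x)\|^2\ge\sum_k2\vartheta_k\epsilon=2\epsilon$. In each case some realization of the instance defeats the algorithm. The largest of the four terms is at least $\underline\Lambda/4$. ∎

### Proof of Corollary 3

Grouping ranks into the ranges $[k,2k)$, with $k$ a power of two, gives
$$
\tau_{pair}^2\le4\sum_k\Big(\frac{k\tau_{(k)}}n\Big)^2,\qquad\frac{\rho_{rms}^2}{n}\le\sum_k\Big(\frac{\sqrt k\rho_{(k)}}n\Big)^2,\qquad\sqrt{\rho_*}\le\sqrt2\sum_k\kappa_k .
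$$
Each sum has at most $1+\log_2n$ terms. Bound the first two by the number of terms times the largest term, and apply Cauchy–Schwarz to the third. This proves the first claim.

While $\tau_{(k)}$ or $\rho_{(k)}$ stays in one interval $[u,2u]$, the corresponding terms grow geometrically up to a constant factor. Their sum is then of the order of their largest term. Each sum thus reduces to at most $J$ terms, which proves the second claim. ∎
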